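# WHEN CAN MARKOWITZ'S OPTIMAL ALLOCATION BE ESTIMATED? A SHARP THRESHOLD IN THE SYMMETRIC SQUARE ROOT MODEL

Claude

*Autonomous unpublished manuscript*

Let returns follow $x=\mu+\Sigma^{1/2}z$, where the square root is symmetric and the innovations in $z$ are iid and standardized, with finite fourth moment. Let the ratio of dimension to sample size tend to $y\in(0,1)$. Under the strong-signal scaling of Bai, Liu, and Wong, the optimal return can be estimated for every innovation law. We ask for which laws the optimal *allocation* can be estimated under that scaling. Let $\alpha$ be the total mass of the atoms of the law. If $y<2\alpha$, an estimator that does not know the law recovers Lebesgue-almost every $\Sigma$, up to a scalar factor tending to one, and estimates the allocation consistently. If $y>2\alpha$ and the law has no singular continuous part, no estimator of the allocation is consistent in this sense. Under an explicit prior on well-conditioned markets, the error can still be made arbitrarily small when atoms of mass exceeding $y/2$ are spread over short intervals. The estimators that reach the threshold use exhaustive search.

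KEY WORDS: optimal portfolio allocation, large random matrix, covariance estimation, phase transition, identifiability.

## 1. INTRODUCTION

The mean-variance theory of Markowitz (1952) produces two objects: an optimal return and an allocation that earns it. Both are hard to estimate when the number $p$ of assets is comparable to the sample size $n$. Bai, Liu, and Wong (2009) study the model $x=\mu+\Sigma^{1/2}z$ with iid innovations and $p/n\to y<1$. They show that the plug-in return is too large by the factor $(1-y)^{-1/2}$, whatever the innovation law, and they remove this error by a bootstrap.

They also correct the allocation and call the result proportionally consistent. That notion concerns ratios of numbers, however, and does not control a vector of weights. Their Table 4.3 reports a mean square allocation error of 1.63 at $p=300$, $n=500$. Kan and Zhou (2007) and El Karoui (2010) analyze the errors of plug-in portfolios. Shrinkage reduces such errors (Ledoit and Wolf 2012; Bodnar, Okhrin, and Parolya 2016), and Ao, Li, and Zheng (2019) attain efficiency under sparsity-type assumptions. The random matrix limits in this model do not depend on the innovation law, which suggests that the law is irrelevant.

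We ask whether this remains true when every estimator is allowed. *For which innovation laws can the allocation be estimated consistently, with no structure imposed on $\Sigma$?* The answer depends on the total mass $\alpha$ of the atoms. For laws without a singular continuous part, and with null sets of parameters disregarded, the threshold is

$$y=2\alpha .$$

Normal and Student innovations thus admit no consistent estimator at any $y>0$. A law with half of its mass on atoms admits one at every $y<1$.

The closest work concerns $x=Az$ with an unrestricted matrix $A$. Auddy and Yuan (2023) obtain the minimax rate $\sqrt{p/n}$ in independent component analysis, which does not vanish here. Spielman, Wang, and Wright (2012) and Cohen and Gillis (2018) give conditions for exact identification when $z$ is sparse. For Bernoulli–Gaussian $z$, Kabashima et al. (2016) predict by nonrigorous methods that identification is possible up to a counting bound, which for square $A$ reads $y<\alpha$. Atoms play a similar role in compression with a known matrix (Wu and Verdú 2010), and Barbier et al. (2024) study the failure of universality for discrete laws in matrix denoising.

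The symmetry of $\Sigma^{1/2}$ doubles the counting bound and changes the nature of the problem. Atoms give about $\alpha n$ linear equations for each row of $\Sigma^{-1/2}$. When $\alpha<y<2\alpha$, no row is determined by its own equations. All rows must be found together, without knowing which innovations are atoms. We do this by bounding the dimension of the set of false solutions, separately for each pattern of eigenvalue multiplicities.

## 2. THEORY

Results taken from the literature are labeled propositions. Theorems and lemmas are proved here, mostly in the Appendix.

### 2.1. Model and Optimal Solution

We observe the columns of $X=(x_1,\dots,x_n)$, where

$$x_k=\mu+\Sigma^{1/2}z_k \tag{2.1}$$

and $\Sigma^{1/2}$ is symmetric positive definite. **Throughout**, the entries of the $p\times n$ matrix $Z=(z_1,\dots,z_n)$ are iid with a fixed law $\nu$ of mean zero, variance one, and finite fourth moment, and $p/n\to y\in(0,1)$. Put

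$$\alpha=\sum_t\nu(\{t\}),\qquad \Gamma=\Sigma^{-1/2},\qquad S=\frac1n\sum_k(x_k-\bar x)(x_k-\bar x)^T,\qquad S_0=\frac1nZZ^T .$$

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and "whp" for "with probability tending to one."

The optimal allocation $c=c(\mu,\Sigma)$ maximizes $c^T\mu$ subject to $c^T\mathbf 1\le1$ and $c^T\Sigma c\le\sigma_0^2$. We judge an estimator by its relative tracking error

$$\operatorname{err}(\hat c)=\|\Sigma^{1/2}(\hat c-c)\|/\sigma_0 .$$

**PROPOSITION 2.1** (Bai, Liu, and Wong 2009). *If $\mathbf 1^T\Sigma^{-1}\mu<0$, then $c=\sigma_0\Sigma^{-1}\mu/\sqrt{\mu^T\Sigma^{-1}\mu}$.*

For $\kappa>0$, define the parameter set

$$\Theta_n(\kappa)=\{(\mu,\Sigma):(\mu,\mathbf 1)^T\Sigma^{-1}(\mu,\mathbf 1)\succeq\kappa nI_2\}.$$

Every sequence allowed in Theorem 3.2 of Bai, Liu, and Wong (2009) eventually lies in $\Theta_n(\kappa)$ for some $\kappa$.

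Our average-case results use the following prior $\pi_n$. The matrix $\Gamma$ is uniform on

$$\mathcal W=\{W=W^T:\|W-I\|\le1/4\},$$

and $\mu\sim N(-p^{-1/4}\mathbf 1,I)$ is independent of it. By Chebyshev's inequality, uniformly over matrices $N$ of bounded norm,

$$\|N\mu\|=\|N\|_F+o_P(\sqrt p),\qquad \mathbf 1^TN\mu=-p^{-1/4}\mathbf 1^TN\mathbf 1+O_P(\sqrt p). \tag{2.2}$$

Hence whp Proposition 2.1 applies and $(\mu,\Sigma)\in\Theta_n(y/2)$.

### 2.2. Random Matrices and Dimension Counting

**PROPOSITION 2.2** (Bai and Yin 1993). *The extreme eigenvalues of $S_0$ converge in probability to $(1\pm\sqrt y)^2$.*

**PROPOSITION 2.3** (Rónyai, Babai, and Ganapathy 2001). *A list of $m$ polynomials of degree at most two in $v$ variables has at most $\binom{2m+v}{v}$ patterns of zero and nonzero values.*

**PROPOSITION 2.4** (see Bochnak, Coste, and Roy 1998). *Sets defined by polynomial inequalities and real quantifiers are semialgebraic. A semialgebraic set is a finite union of smooth manifolds, and it is Lebesgue-null exactly when its interior is empty. A coordinate projection of it has a semialgebraic section and does not increase dimension. If all fibers have dimension at most $d$, the set has dimension at most $d$ plus that of its image.*

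## 3. ESTIMATION

The estimators in this section first select a positive definite matrix $W$, meant to be a multiple of $\Gamma$. They then put

$$\hat\Sigma=p^{-1}\operatorname{tr}(WSW)\,W^{-2},\qquad \hat c=c(\bar x,\hat\Sigma). \tag{3.1}$$

### 3.1. Tie Estimator

Atoms produce ties within the rows of $\Gamma X$. The *tie pattern* $\mathsf P$ of a $p\times n$ matrix records which entries of each row are equal. Define

$$L_i(\mathsf P,X)=\{w\in\mathbb R^p:\ w^Tx_k=w^Tx_l\text{ whenever }\mathsf P\text{ ties }k\text{ and }l\text{ in row }i\}.$$

**DEFINITION 3.1.** Let $L_1,\dots,L_p$ be subspaces of $\mathbb R^p$. A positive definite $\Gamma$ is *exceptional* for them if $B\Gamma$ is symmetric for some nonscalar matrix $B$ whose $i$th row lies in $L_i$ for each $i$. The family is *rigid* if, for every invertible $Q$, the exceptional matrices for $QL_1,\dots,QL_p$ form a Lebesgue-null set.

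Call a positive definite $W$ *admissible* if the family $(L_i(\mathsf P,X))_i$ is rigid, where $\mathsf P$ is the tie pattern of $WX$. The **tie estimator** applies (3.1) to an admissible $W$, or to $I$ if there is none. Proposition 2.4 provides a measurable choice. The estimator has no tuning parameter and does not use $\nu$.

**THEOREM 3.1.** *Suppose $y<2\alpha$. There are Lebesgue-null sets $\mathcal N_n$ of covariance matrices such that, uniformly over all $\mu$ and all $\Sigma\notin\mathcal N_n$, the tie estimator satisfies whp*

$$\hat\Sigma=\tau_n\Sigma,\qquad\text{where }\tau_n=p^{-1}\operatorname{tr}(S_0-\bar z\bar z^T)\to1\text{ in probability}.$$

*For every $\kappa>0$, $\operatorname{err}(\hat c)\to0$ in probability, uniformly over $(\mu,\Sigma)\in\Theta_n(\kappa)$ with $\Sigma\notin\mathcal N_n$.*

No bound on the condition number of $\Sigma$ is required. The proof rests on two lemmas. The first is deterministic. Its condition (b) is a variant of the subspace design property of Guruswami and Xing (2013).

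**LEMMA 3.1.** *Let $0<\beta<1/2$ and $0<\rho\le1/8$. There is $\delta'>0$ such that, for large $p$, every family with the following properties is rigid.*

(a) *$\dim L_i\le p/2$ for every $i$.*

(b) *$\sum_i\big(\dim(G\cap L_i)-\beta\dim G\big)_+\le\delta'p^2$ for every subspace $G$.*

(c) *If $\dim G\le\rho p$, then $G\cap L_i\ne\{0\}$ for at most $p/4$ indices $i$.*

The second lemma supplies (b) and is the source of the threshold. Let $\omega\in\{0,1\}^{p\times n}$ be an array of *marks*, and put $\Omega_i=\operatorname{diag}(\omega_{i1},\dots,\omega_{in})$. Let the rows of $U$ be an orthonormal basis of a subspace $V\subset\mathbb R^n$. Given $\lambda>0$ and $\beta\in(0,1/2)$, define

$$T_i=\lambda(\lambda I+U\Omega_iU^T)^{-1},\qquad \mathcal I(V,\omega)=p^{-3}\sum_{i,j}\big|\operatorname{tr}[(T_i-\beta I)(T_j-\beta I)]\big|. \tag{3.2}$$

The value of $\mathcal I$ does not depend on the basis. Let $V_Z$ be the row space of $Z$.

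**LEMMA 3.2.** *Let the pairs $(z_{ik},\omega_{ik})$ be iid, with $P(\omega_{ik}=1)=a>y/2$. There are $\lambda>0$ and $\beta\in(0,1/2)$, depending only on $a$ and $y$, for which $\mathcal I(V_Z,\omega)\to0$ in probability.*

### 3.2. Approximate Ties

Exact ties are not essential. The next result covers continuous laws, and its tolerance $s$ does not shrink with $n$.

**THEOREM 3.2.** *Fix $a\in(y/2,1]$, an integer $M\ge1$, and $\eta>0$. There are $s>0$ and an estimator $\hat c$, neither depending on $\nu$, with the following property. If $\nu$ gives mass at least $a$ to a union of $M$ intervals of length $s$, then under the prior $\pi_n$,*

$$P(\operatorname{err}(\hat c)>\eta)\to0 .$$

The estimator applies (3.1) to a matrix $W\in\mathcal W$ for which some labeling $\phi\in\{0,\dots,M\}^{p\times n}$ satisfies two conditions.

1. Entries in the same row of $WX$ with the same nonzero label differ by at most $s$.
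2. $\mathcal I(V,1_{\{\phi\neq0\}})\le\delta_0$, where $V$ is the row space of the centered data.

Here $\lambda,\beta$ come from Lemma 3.2, and $\delta_0,s$ are fixed in the proof. We choose $W$ as a measurable function of the centered data, and take $W=I$ if no matrix qualifies.

### 3.3. Impossibility above the Threshold

**THEOREM 3.3.** *Suppose $\nu=a\nu_1+(1-a)\nu_2$, where $0\le a<y/2$, $\nu_1$ is any law, and $\nu_2$ has a density bounded by $K$. There is $\eta=\eta(y,a,K)>0$ such that, under $\pi_n$,*

$$\sup_{\hat c}P(\operatorname{err}(\hat c)\le\eta)\to0 .$$

*The supremum includes randomized estimators and estimators that know $\nu$.*

In particular, the theorem applies to the bootstrap-corrected allocation whenever $\nu$ has a density.

Call the allocation *estimable* on $\Theta_n(\kappa)$ if some estimator satisfies

$$\operatorname*{ess\,sup}_{(\mu,\Sigma)\in\Theta_n(\kappa)}P(\operatorname{err}(\hat c)>\eta)\to0\quad\text{for every }\eta>0,$$

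where the essential supremum refers to Lebesgue measure.

**THEOREM 3.4.** *Suppose $\nu$ has no singular continuous part, and let $0<\kappa\le y/2$. The allocation is estimable on $\Theta_n(\kappa)$ if $y<2\alpha$, and is not estimable if $y>2\alpha$.*

*Proof.* The first assertion follows from Theorem 3.1. If $y>2\alpha$, truncating the density of the continuous part at a high level gives the decomposition in Theorem 3.3. The prior $\pi_n$ is absolutely continuous and gives $\Theta_n(\kappa)$ mass tending to one. Estimability would therefore contradict that theorem. □

## 4. ILLUSTRATION

For censored innovations and a smaller range of $y$, a convex program recovers the parameters, with no exceptional set. The program is a symmetric version of the determinant criterion used for blind decoding by Dean, Wootters, and Goldsmith (2019).

**THEOREM 4.1.** *Let $\nu$ be supported on $[-h,h]$, with mass $b>y$ at each endpoint. Whp, for every $(\mu,\Sigma)$, the program*

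$$\max_{W\succ0,\ m\in\mathbb R^p}\ \log\det W\quad\text{subject to}\quad\|Wx_k-m\|_\infty\le h\quad(k\le n)$$

*has the unique solution $(W,m)=(\Gamma,\Gamma\mu)$.*

*Proof.* Fix $i$ and consider the $n_i$ columns with $|z_{ik}|=h$. Put $\epsilon_k=z_{ik}/h$ and $v_k=((z_{jk})_{j\ne i},1)\in\mathbb R^p$. Given this set of columns and the $v_k$, the signs are independent and uniform. By Cover (1965), at most $2\sum_{j<p}\binom{n_i-1}{j}$ sign vectors admit a $w$ with $\epsilon_kw^Tv_k<0$ for all $k$. Since $n_i/n$ concentrates at $2b>2y$, Hoeffding's inequality shows that whp no row admits such a $w$.

For feasible $(W,m)$, write $Wx_k-m=Bz_k+d$, where $B=W\Gamma^{-1}$. Row $i$ gives $hB_{ii}+\epsilon_kw^Tv_k\le h$ with $w=((B_{ij})_{j\ne i},d_i)$. Hence $B_{ii}\le1$. The matrix $B$ is diagonalizable with positive eigenvalues, so $\det B\le(\operatorname{tr}B/p)^p\le1$, with equality only for $B=I$. In that case $d=0$, because whp every row of $Z$ contains both endpoints. □

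For fair $\pm1$ innovations, the optimal allocation can thus be computed exactly, whp, whenever $y<1/2$.

## 5. CONCLUSION

In model (2.1), the optimal return can be estimated for every innovation law, while the allocation has a threshold that depends on the law. Theorem 3.4 locates it at $y=2\alpha$. Theorem 3.2 shows that, under $\pi_n$, recovery tolerates a small blurring of the atoms.

These results describe the information in the model, and they rely on the symmetry of the square root. We have not settled the boundary $y=2\alpha$ or the threshold for laws with a singular continuous part. We also do not know whether the threshold can be reached for every $\Sigma$, or in polynomial time.

## APPENDIX

We use three elementary facts. First, if $\dim V=p$, the Cauchy–Schwarz inequality applied to $\sum_i\pm(T_i-\beta I)$ gives

$$\sum_i|\operatorname{tr}[N(T_i-\beta I)]|\le\|N\|\,\mathcal I(V,\omega)^{1/2}p^2 . \tag{A.1}$$

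Second, put $\Lambda=\lambda I+\Omega_i$. Then $U^TT_iU=\lambda\Lambda^{-1/2}P\Lambda^{-1/2}$, where $P$ is the orthogonal projection onto $\Lambda^{1/2}V$. Suppose $V\cap V'$ has bounded codimension in both $V$ and $V'$. Replacing $V$ by $V'$ then changes the contractions $U^TT_iU$ and $U^TU$ by bounded rank, so

$$\text{each trace in (3.2) changes by }O(1). \tag{A.2}$$

Third, in any $d$-dimensional space of $p\times p$ matrices,

$$\operatorname{vol}\{\|\Delta\|\le r\}\ge\Big(\frac r{4\sqrt p}\Big)^d,\qquad \operatorname{vol}\{\|\Delta\|_F\le r\}\le\Big(\frac{5r}{\sqrt d}\Big)^d. \tag{A.3}$$

The second bound is the usual one for a Euclidean ball. For the first, a standard Gaussian element of the space is a conditional expectation of a full Gaussian matrix, so its mean norm is at most $2\sqrt p$. The set $\{\|\Delta\|\le4\sqrt p\}$ therefore has Gaussian measure at least $1/2$, and volume at least $(2\pi)^{d/2}/2\ge1$.

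For $V=V_Z$ we take $U=(ZZ^T)^{-1/2}Z$, which is defined whp.

### Proof of Lemma 3.2

The argument is a weighted form of the fact that averaging subsampled least squares fits reproduces the full fit (compare LeJeune, Javadi, and Baraniuk 2020).

Let $w=\lambda+\omega_{11}$, and define $q>0$ and $\beta$ by

$$E\frac{wq}{1+wq}=y,\qquad \beta=\frac{\lambda q(1-y)}y .$$

The expectation increases with $q$. Evaluated at $q=y/(2\lambda(1-y))$, it tends to $a+(1-a)y/(2-y)$ as $\lambda\to0$. This limit exceeds $y$ exactly when $2a>y$. We can therefore fix $\lambda$ so that $\beta<1/2$.

By exchangeability and boundedness, it suffices to prove that

$$\operatorname{tr}[(T_1-\beta I)(T_2-\beta I)]=o_P(p).$$

By (A.2) we may replace the first two rows of $Z$ by independent copies, keeping their marks. Those marks are now independent of $Z$. Write $E'$ for expectation given $Z$. Changing one mark changes the trace by at most one, so its conditional variance is $O(n)$. Its conditional mean is $\|E'T_1-\beta I\|_F^2$, which we now bound.

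Let $u_k$ be the columns of $U$, and put

$$w_k=\lambda+\omega_{1k},\qquad R=\Big(\sum_kw_ku_ku_k^T\Big)^{-1}=T_1/\lambda,\qquad A=\frac1n\sum_kw_kz_kz_k^T .$$

Define $R_k$ and $A_k$ by omitting the $k$th term, and put $q_k=u_k^TR_ku_k=z_k^TA_k^{-1}z_k/n$.

Split the columns into a fixed large number of nearly equal blocks. Apply Proposition 2.2 to $Z$ and to the complement of each block. On an event that depends only on $Z$ and holds whp, all $\|A_k^{-1}\|$ and all $q_k$ are then bounded by a constant.

Given $A_k$, the variance of $q_k$ is $O(\|A_k^{-1}\|^2/n)$, by the fourth moment assumption. Also $|\operatorname{tr}A_k^{-1}-\operatorname{tr}A^{-1}|\le\|A_k^{-1}\|$. Hence $n^{-1}\sum_k(q_k-n^{-1}\operatorname{tr}A^{-1})^2\to0$ in probability. The identity $\sum_kw_kq_k/(1+w_kq_k)=p$ forces $n^{-1}\operatorname{tr}A^{-1}\to q$. By boundedness,

$$E'\sum_k(q_k-q)^2=o_P(n).$$

The function $g(w)=(\lambda-\beta w)/(1+wq)$ has mean zero, and $(1+w_kq_k)Ru_k=R_ku_k$ does not depend on $w_k$. Therefore

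$$E'T_1-\beta I=E'\sum_k(\lambda-\beta w_k)Ru_ku_k^T=E'\sum_kg(w_k)w_k(q-q_k)Ru_ku_k^T .$$

Since $\|R\|\le1/\lambda$ and $\|U\|=1$, the squared Frobenius norm of this matrix is $o_P(n)$. □

### Proof of Lemma 3.1

The hypotheses are invariant under $L_i\mapsto QL_i$, so we take $Q=I$.

If $\Gamma\succ0$ and $B\Gamma$ is symmetric, then $B$ is diagonalizable over $\mathbb R$. Fix a list $m_1\ge m_2\ge\cdots$ of at least two multiplicities, and put $D=p^2-\sum_jm_j^2$. Let $\mathcal B$ be the semialgebraic set of real-diagonalizable matrices with these multiplicities and with $i$th row in $L_i$.

For $B\in\mathcal B$, passing to an eigenbasis shows that the symmetric $\Gamma$ with $B\Gamma$ symmetric form a space of dimension

$$\sum_j\frac{m_j(m_j+1)}2=\frac{p(p+1)}2-\frac D2 .$$

By Proposition 2.4, it suffices to prove that $\dim\mathcal B<D/2$.

Take a manifold of top dimension in $\mathcal B$, a point $B$ on it, and a tangent vector $\Delta$ at $B$. The rows $\Delta_i$ lie in $L_i$. The distinct eigenvalues $\xi_j$ and the spectral projections $\Pi_j$ vary smoothly along the manifold. Differentiating $B\Pi_j=\xi_j\Pi_j$ gives $\Pi_j\Delta\Pi_j=\dot\xi_j\Pi_j$. Thus, for any index set $J$, the tangent vectors with $\Pi_j\Delta\Pi_j=0$ for all $j\in J$ form a subspace $\mathcal S$ of codimension at most $|J|$.

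Let $E_j$ be the range of $\Pi_j$. Let $I_j$ be the set of positions that occur as the last nonzero coordinate of a vector in the range of $\Pi_j^T$. Then $|I_j|=m_j$. Put

$$G_i=\Big(\bigoplus_{j\in J:\ i\in I_j}E_j\Big)^\perp .$$

Suppose the first $i-1$ rows of $\Delta\in\mathcal S$ vanish, and let $i\in I_j$ with $j\in J$. Choose $u$ in the range of $\Pi_j^T$ with last nonzero coordinate $i$. For $v\in E_j$ we have $0=u^T\Delta v=u_i\Delta_i^Tv$. Hence $\Delta_i\in G_i\cap L_i$. Counting dimensions one row at a time yields

$$\dim\mathcal B\le|J|+\sum_i\dim(G_i\cap L_i),\qquad\sum_i\dim G_i=p^2-\sum_{j\in J}m_j^2 .$$

*Case 1: $r=p-m_1\le\rho p$.* Take $J=\{1\}$. Then $r$ of the $G_i$ equal $\mathbb R^p$, and the others equal the $r$-dimensional space $E_1^\perp$. By (a) and (c), for $p>8$,

$$\dim\mathcal B\le1+rp/2+rp/4<r(p-r)\le D/2 .$$

*Case 2: $m_1<(1-\rho)p$.* Now $D\ge p^2-m_1p>\rho p^2$. Put

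$$\delta=(1/2-\beta)\rho/2,\qquad \delta'=\delta2^{-1/\delta},\qquad J=\{j:m_j\ge\delta p\}.$$

The $G_i$ take at most $2^{1/\delta}$ values, and $\sum_i\dim G_i\le D+\delta p^2$. Applying (b) to each value gives, for large $p$,

$$\dim\mathcal B\le1/\delta+\beta(D+\delta p^2)+\delta p^2<D/2 .\qquad\square$$

### Proof of Theorem 3.1

*Step 1: the true pattern is rigid whp.* Let $L_i=L_i(\mathsf P,Z)$, where $\mathsf P$ is the tie pattern of $Z$. We check the conditions of Lemma 3.1.

Choose $M$ atoms with total mass $a>y/2$, and mark the entries equal to one of them. Let

$$L_i^0=\{w:w^Tz_k=0\text{ whenever }\omega_{ik}=1\}.$$

Then $L_i\cap L_i^0$ has codimension at most $M$ in $L_i$, and $T_i$ is the identity on $S_0^{1/2}L_i^0$. If $N$ is the orthogonal projection onto $S_0^{1/2}G$, it follows that

$$\dim(G\cap L_i)\le M+\operatorname{tr}(NT_i).$$

By Lemma 3.2 and (A.1), condition (b) holds whp for every fixed $\delta'>0$.

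Taking $G=\mathbb R^p$ and using exchangeability gives $E\dim L_i\le\beta p+o(p)$. Replacing one column changes $\dim L_i$ by at most one. McDiarmid's inequality and a union bound give (a).

For (c), let $t$ be an atom of largest mass $b\in(0,1)$. A vector of $m$ independent $\nu$-variables lies in a given $j$-dimensional subspace with probability at most $b^{m-j}$, since some $j$ coordinates determine the rest. This is the argument of Odlyzko (1988).

Apply it successively to the rows of $Z$, after a row of ones. Any $m$ given columns then lie in an affine hyperplane with probability at most $b^{m-p}/(1-b)$. By a union bound there is $h>0$ such that, whp, every nonconstant affine function is nonzero at more than $hn$ columns.

Suppose (c) fails on this event. For more than $p/4$ indices $i$, choose $0\ne w_i\in G\cap L_i$. The function $w_i^Tz_k$ has a constant value $d_i$ on $\{k:z_{ik}=t\}$. Form the matrix with entries $w_i^Tz_k-d_i$ in these rows and zeros elsewhere. It has rank at most $r=\lfloor\rho p\rfloor+1$ and at least $hnp/4$ nonzero entries, and $z_{ik}\ne t$ on its support.

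Entries of matrices of rank at most $r$ are quadratic polynomials in $r(n+p)\le3\rho np$ variables. By Proposition 2.3, there are at most $\exp\{C\rho\log(1/\rho)np\}$ possible supports. Each avoids the value $t$ with probability at most $(1-b)^{hnp/4}$. For small fixed $\rho$, condition (c) therefore holds whp.

*Step 2: identification.* For every pattern $\mathsf P$, we have $L_i(\mathsf P,Z)=\Gamma^{-1}L_i(\mathsf P,X)$. The two families are thus rigid or not together. Since $\Gamma X$ and $Z$ have the same ties, Step 1 shows that $\Gamma$ is admissible whp.

Fix $Z$. Let $\mathcal N(Z)$ be the union of the exceptional sets of the finitely many rigid families $(L_i(\mathsf P,Z))_i$. It is null, and the relation $\Gamma\in\mathcal N(Z)$ is semialgebraic. By Fubini's theorem, $P(\Gamma\in\mathcal N(Z))=0$ for almost every $\Gamma$, and hence for almost every $\Sigma$.

Let $W$ be admissible, with pattern $\mathsf P$. Then $B=W\Gamma^{-1}$ has its rows in the spaces $L_i(\mathsf P,Z)$, and $B\Gamma$ is symmetric. If $\Gamma\notin\mathcal N(Z)$, then $B$ is scalar, and (3.1) gives $\hat\Sigma=\tau_n\Sigma$. The law of large numbers gives $\tau_n\to1$.

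*Step 3: the allocation.* Put $u=\Sigma^{1/2}c$, $v=\Sigma^{1/2}\hat c$, $m=\Gamma\mu$, and $e=\Gamma\mathbf 1$. When $\hat\Sigma=\tau_n\Sigma$, the Kuhn–Tucker conditions read

$$m=ku+le,\qquad m+\bar z=k'v+l'e,\qquad k,l,k',l'\ge0 .$$

On $\Theta_n(\kappa)$ we have $\|m-te\|\ge\sqrt{\kappa n}$ for every real $t$, while $\|\bar z\|=O_P(1)$. Thus $k\ge\sqrt{\kappa n}/\sigma_0$, and whp $k'>0$. Consequently $\|u\|^2=\sigma_0^2$ and $\|v\|^2=\sigma_0^2/\tau_n$.

Complementary slackness gives $(l'-l)e^T(v-u)\ge0$, so

$$\bar z^T(v-u)\ge\frac{k+k'}2\|v-u\|^2+\frac{k'-k}2\big(\|v\|^2-\|u\|^2\big).$$

Hence $\|v-u\|^2\le2\|\bar z\|\,\|v-u\|/k+\sigma_0^2|\tau_n^{-1}-1|$, which tends to zero in probability, uniformly. □

### Proof of Theorem 3.2

We repeat the dimension count of Lemma 3.1 with covering numbers. Iterating a linearization over scales in this way is familiar from free entropy theory (Jung 2016).

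Fix a small $\epsilon>0$ and put $\delta=(1/2-\beta)\epsilon^2/12$. We choose $\delta_0$ next, then $\theta\le\delta/5$, and finally $s=\theta^t$ with a large integer $t$. Constants $C$ depend only on $y$ and $a$.

Label each innovation by an interval containing it, or by zero if there is none. Erase labels independently so that a nonzero label has probability exactly $a$. By Lemma 3.2 and (A.2), $\Gamma$ qualifies whp. It remains to exclude distant candidates.

Condition on $Z$, assuming $C^{-1}I\preceq S_0\preceq CI$. Fix a labeling $\phi$ satisfying condition 2, which depends only on $Z$ and $\phi$. By (A.2), its marks satisfy $\mathcal I(V_Z,\omega)\le2\delta_0$ for large $n$. Define the Euclidean seminorm

$$\|\Delta\|_\phi^2=\sum_i\ \min_{d\in\mathbb R^M}\frac1n\sum_{k:\ \phi_{ik}\ne0}\big(\Delta_i^Tz_k-d_{\phi_{ik}}\big)^2 .$$

If $W$ satisfies condition 1, then $B=W\Gamma^{-1}$ satisfies $\|B\|_\phi\le s\sqrt p$. Also $B=Q\operatorname{diag}(\xi_1,\dots,\xi_p)Q^{-1}$, where $Q=\Gamma^{1/2}O$ with $O$ orthogonal, and $3/5\le\xi_1\le\dots\le\xi_p\le5/3$. Spectral projections below are taken in such a basis, so they have bounded norm.

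*Step 1: a linear estimate.* Let $\Pi_j$, $j\in J$, be at most $1/\delta$ spectral projections of such a matrix, for disjoint index sets of sizes $m_j$. Put $D=p^2-\sum_jm_j^2$ and

$$\mathcal Q(\Delta)=\|\Delta\|_\phi^2+\Big\|\sum_j\Pi_j\Delta\Pi_j\Big\|_F^2 .$$

We claim that, for $\delta_0,\sigma>0$ small enough in terms of $\delta$ and for large $p$,

$$\mathcal Q\text{ has at most }\beta D+3\delta p^2\text{ eigenvalues below }\sigma^2. \tag{A.4}$$

Use the variable $Y=\Delta S_0^{1/2}$. In this variable, $\Delta\mapsto\sum_j\Pi_j\Delta\Pi_j$ becomes an idempotent $\mathcal K$ of norm at most $C$ and nullity $D$. Its nonzero singular values are at least one. For a large integer $l=l(\delta)$, the positive contraction

$$\mathcal F=(1-\mathcal K^*\mathcal K/C^2)^l$$

therefore has trace at most $D+\delta p^2$.

Let $\mathcal T$ act on row $i$ by $T_i$. The operator $\mathcal F$ is a sum of maps $Y\mapsto AYN$, with the number of terms and the norms of $A,N$ bounded in terms of $\delta$. Each term contributes $\sum_iA_{ii}\operatorname{tr}[N(T_i-\beta I)]$ to $\operatorname{tr}[\mathcal F(\mathcal T-\beta)]$. By (A.1), for small $\delta_0$,

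$$\operatorname{tr}(\mathcal F\mathcal T)\le\beta(D+\delta p^2)+\delta p^2 .$$

Suppose $\mathcal Q\le\sigma^2\|\cdot\|_F^2$ on a space of dimension $d$. Impose the at most $Mp$ conditions that $\Delta_i^Tz_k$ sum to zero over each nonzero label class of each row. On the resulting subspace,

$$\|\Delta\|_\phi^2=\sum_iY_i^TU\Omega_iU^TY_i\ge\lambda\langle Y,(1-\mathcal T)Y\rangle .$$

Also $1-\mathcal F\preceq l\,\mathcal K^*\mathcal K/C^2$. For any positive contraction $\mathcal A$, we have $\|(1-\mathcal A^{1/2})Y\|_F^2\le\langle Y,(1-\mathcal A)Y\rangle$. For small $\sigma$, it follows that

$$\|\mathcal F^{1/2}\mathcal T^{1/2}Y\|_F^2\ge(1-\delta)\|Y\|_F^2$$

on this subspace. Thus $(1-\delta)(d-Mp)\le\operatorname{tr}(\mathcal F\mathcal T)$, which proves (A.4).

*Step 2: clusters of eigenvalues.* Fix multiples $\ell_1\le\dots\le\ell_p$ of $s$ in $[0,2]$. There are at most $(3/s)^p$ choices. Let $\mathcal B$ consist of all $B=W\Gamma^{-1}$ with $W,\Gamma\in\mathcal W$, $\|B\|_\phi\le s\sqrt p$, and $|\xi_j-\ell_j|\le s$ for all $j$. Put

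$$F(r)=p^{-2}\#\{(j,k):|\ell_j-\ell_k|>r\}.$$

Call a scale $r=\theta^h$, $0\le h<t$, *good* if $F(\theta r)-F(r/\theta)\le\theta^3$. By monotonicity, at most $2\theta^{-3}$ scales are not good.

Fix a good scale. Call $k$ *near*, *intermediate*, or *far* for $j$ according as $|\ell_k-\ell_j|$ lies in $[0,\theta r]$, $(\theta r,r/\theta]$, or $(r/\theta,\infty)$. All but $\theta p$ indices have at most $\theta^2p$ intermediate indices. Call such an index *heavy* if it also has at least $\delta p$ near indices.

Choose a maximal set $J$ of heavy indices whose values $\ell_j$ are more than $2\theta r$ apart. Their near sets are disjoint, with sizes $m_j\ge\delta p$, so $|J|\le1/\delta$.

Consider a pair of indices whose values differ by at most $r$. If its first member is heavy, both members are near or intermediate for some $j\in J$. Counting the other pairs directly gives

$$(1-F(r))p^2\le\sum_{j\in J}(m_j+\theta^2p)^2+(\theta+\delta+\theta^2)p^2 .$$

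Therefore $D=p^2-\sum_{j\in J}m_j^2\le(F(r)+2\delta)p^2$.

*Step 3: covering $\mathcal B$.* Let $B_0,B\in\mathcal B$, and suppose $\Delta=B-B_0$ has norm at most $r$. For $j\in J$, let $\Pi_j$ be the near projection of $B_0$. Let $\Pi^{\rm n},\Pi^{\rm i},\Pi^{\rm f}$ be the near, intermediate, and far projections of $B$. Then

$$\|\Pi_j\Delta\Pi^{\rm n}\|\le C\theta r,\qquad\|\Delta\Pi^{\rm i}\|_F\le C\theta r\sqrt p,\qquad\|\Pi^{\rm f}\Pi_j\|\le\frac{C\theta}r\|(B-\ell_jI)\Pi_j\|\le C\theta .$$

The first bound uses $\Delta=(B-\ell_jI)-(B_0-\ell_jI)$ and $s\le\theta r$. The second uses $\operatorname{rank}\Pi^{\rm i}\le\theta^2p$. The third inverts $B-\ell_jI$ on the far eigenspace.

Inserting $I=\Pi^{\rm n}+\Pi^{\rm i}+\Pi^{\rm f}$ gives $\|\Pi_j\Delta\Pi_j\|_F\le C\theta r\sqrt p$. Also $\|\Delta\|_\phi\le2\theta r\sqrt p$. By (A.4), $\Delta$ is within Frobenius distance $C\theta r\sqrt p/(\delta\sigma)$ of a subspace that does not depend on $B$ and has dimension

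$$d\le(\beta F(r)+4\delta)p^2 .$$

Cover the ball of radius $r\sqrt p$ in that subspace by $(3/\theta)^d$ balls of radius $\theta r\sqrt p$, and enlarge them by the distance just found. By (A.3) and a packing argument, each enlarged ball splits into at most $e^{C_1p^2}$ sets of operator-norm diameter $\theta r$. The constant $C_1\ge0$ depends on $\delta$ but not on $\theta$. Choose $\theta$ so that $3e^{C_1}\le\theta^{-\delta}$.

At a good scale, a subset of $\mathcal B$ of diameter $r$ thus splits into at most $\theta^{-(\beta F(r)+5\delta)p^2}$ sets of diameter $\theta r$. At any other scale, $\theta^{-2p^2}$ sets suffice. Put $\Phi=\sum_{h<t}F(\theta^h)$. Iteration covers $\mathcal B$ by at most

$$e^{C_2p^2}\theta^{-(\beta\Phi+5\delta t)p^2} \tag{A.5}$$

subsets of diameter $s$, where $C_2$ does not depend on $t$.

*Step 4: prior mass.* Take one of these subsets and a point $B_0=Q\operatorname{diag}(\xi)Q^{-1}$ in it. If $\Gamma\in\mathcal W$ and $B\Gamma$ is symmetric for some $B$ in the subset, then $\|B_0\Gamma-\Gamma B_0^T\|\le3s$. Hence $G=Q^{-1}\Gamma Q^{-T}$ lies in the ellipsoid

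$$\sum_{j,k}\big(1+(\ell_j-\ell_k)^2/s^2\big)G_{jk}^2\le Cp .$$

The map $G\mapsto QGQ^T$ has Jacobian at most $e^{Cp^2}$. By (A.3), these matrices $\Gamma$ have prior mass at most

$$e^{Cp^2}\prod_{j<k}\min\{1,s/|\ell_j-\ell_k|\}\le e^{Cp^2}\theta^{\Phi p^2/2}. \tag{A.6}$$

Suppose the eigenvalues of some member of $\mathcal B$ have empirical variance at least $\epsilon^2$. Then a fraction at least $\epsilon^2/2$ of their pairs differ by more than $\epsilon$. Thus $F(\theta^h)\ge\epsilon^2/2$ for $h\ge1$, and $(1/2-\beta)\Phi\ge6\delta(t-1)$.

The product of (A.5) and (A.6) is then at most $e^{C_3p^2}\theta^{\delta tp^2}$, with $C_3$ independent of $t$. For large fixed $t$, this tends to zero even after summation over the $(M+1)^{np}(3/s)^p$ choices of $\phi$ and $\ell$.

*Step 5: the allocation.* Whp, the selected $W$ therefore satisfies $\|W\Gamma^{-1}-\bar\xi I\|_F\le C\epsilon\sqrt p$ for some $\bar\xi\in[3/5,5/3]$. Then $p^{-1}\operatorname{tr}(WSW)=\bar\xi^2+O(\epsilon)$, and

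$$\|\hat\Sigma^{-1}-\Sigma^{-1}\|_F\le C\epsilon\sqrt p .$$

On this event, the spectrum of $\hat\Sigma$ is bounded above and away from zero. Moreover, $\hat\Sigma$ is independent of $\mu$, and $\|\bar x-\mu\|=O_P(1)$. By (2.2), whp Proposition 2.1 gives both $c$ and $\hat c$, and $\operatorname{err}(\hat c)\le C\epsilon$. Take $\epsilon$ with $C\epsilon\le\eta$. □

### Proof of Theorem 3.3

The proof uses a volume comparison; see Ma and Wu (2015) for the use of volume ratios in minimax bounds. Put $Y=\Gamma^{-1}Z$.

**LEMMA A.1.** *There is $\eta_0=\eta_0(y,a,K)>0$ with the following property. Let $\mathcal E$ be a Borel set of pairs $(\Gamma,Y)$ with $\Gamma\in\mathcal W$. Suppose each section at fixed $Y$ is covered by $N$ open Frobenius balls of radius $\eta_0\sqrt p$. Then $P(\mathcal E)\le Ne^{-p^2}+o(1)$, uniformly in $\mathcal E$.*

*Proof.* Let $\mathcal O$ be the set of entries of $Z$ drawn from $\nu_1$. Put $\epsilon=(1/2-a/y)/2$ and $d=\lceil\epsilon p^2\rceil$. Whp, $|\mathcal O|\le p^2/2-d$ and $\|Y\|_F^2\le2np$.

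Condition on such a set $\mathcal O$ and on the entries of $Z$ in it. By inner regularity, it suffices to bound the conditional probability of a compact set $\mathcal E_0\subset\mathcal E\cap\{\|Y\|_F^2\le2np\}$.

Enlarge $\mathcal E_0$ by a small distance in the $Y$ coordinate, obtaining $\mathcal E_1\subset\{\|Y\|_F^2\le3np\}$. By compactness, open balls that cover one section of $\mathcal E_0$ also cover all nearby sections. The Lebesgue number lemma shows that the sections of $\mathcal E_1$ are still covered by $N$ balls, if the distance is small enough.

Add independent uniform noise to the entries in $\mathcal O$, so small that $Y$ moves by less than this distance. Let $\psi$ be the joint density of the perturbed entries. The map $Y\mapsto\Gamma Y$ has Jacobian $(\det\Gamma)^n$. The conditional probability of $\mathcal E_0$ is therefore at most

$$\frac{e^{Cp^2}}{\operatorname{vol}\mathcal W}\int_{\mathcal E_1}\psi\big((\Gamma Y)_{\mathcal O}\big)\,d\Gamma\,dY, \tag{A.7}$$

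where $C$ depends only on $y$ and $K$.

Now consider a second model, in which $\nu_2$ is standard normal and $\Gamma$ is uniform on $\mathcal W'=\{W=W^T:\|W-I\|\le1/2\}$. Its total mass is one, so

$$\frac{e^{-Cp^2}}{\operatorname{vol}\mathcal W}\int_{\|Y\|_F^2\le3np}\int_{\mathcal W'}\psi\big((\Gamma Y)_{\mathcal O}\big)\,d\Gamma\,dY\le1 . \tag{A.8}$$

For fixed $Y$, choose a $d$-dimensional space of symmetric matrices $\Delta$ with $(\Delta Y)_{\mathcal O}=0$. The integrand is constant on its cosets. By (A.3), a coset that meets $\mathcal W$ meets $\mathcal W'$ in volume at least $(16\sqrt p)^{-d}$. It meets the section of $\mathcal E_1$ in volume at most $N(5\eta_0\sqrt{p/d})^d$.

Comparing (A.7) with (A.8) bounds the probability by $Ne^{2Cp^2}(80\eta_0/\sqrt\epsilon)^d$. For small $\eta_0$, this is at most $Ne^{-p^2}$. □

To prove the theorem, put $\eta=\eta_0/6$ and fix $\zeta\in(0,1)$. The data are the columns of $Y$ shifted by $\mu$. Let $\mathcal E$ be the set of pairs $(\Gamma,Y)$ for which $\operatorname{err}(\hat c)\le\eta$ has probability at least $\zeta$, taken over $\mu$ and any randomization.

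Put $r_\Gamma=\|\Gamma\|_F/\sqrt p\in[3/4,5/4]$ and $H_\Gamma=\Gamma^2/r_\Gamma$. By (2.2) and Proposition 2.1, uniformly over $\Gamma\in\mathcal W$,

$$\big\|c/\sigma_0-H_\Gamma\mu/\sqrt p\big\|=o_P(1).$$

Take $N_0=\lceil2/\zeta\rceil$ matrices in one section of $\mathcal E$. By Bonferroni's inequality, the estimator succeeds for two of them, $\Gamma$ and $\Gamma'$, simultaneously with probability at least $N_0^{-2}$. On that event their optimal allocations are within Euclidean distance $5\eta\sigma_0/2$. For large $n$, (2.2) forces

$$\|H_\Gamma-H_{\Gamma'}\|_F\le3\eta\sqrt p .$$

The section therefore splits into fewer than $N_0$ classes, on each of which $H_\Gamma$ has diameter at most $6\eta\sqrt p$. Split each class further so that $r_\Gamma$ varies by at most $\eta$. Within a class, since $\Gamma+\Gamma'\succeq\frac32I$,

$$\tfrac32\|\Gamma-\Gamma'\|_F\le\|\Gamma^2-\Gamma'^2\|_F<9\eta\sqrt p .$$

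Lemma A.1 applies with $N=N_0\lceil1/\eta\rceil$ and gives $P(\mathcal E)\to0$, uniformly over estimators. Hence $\sup_{\hat c}P(\operatorname{err}(\hat c)\le\eta)\le\zeta+o(1)$. Since $\zeta$ is arbitrary, the theorem follows. □
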